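# L-shaped decomposition in $O(\log^{p-1}\Delta)$ iterations for mixed-integer recourse of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic programs with finitely many scenarios, rational data and fixed, dual feasible mixed-integer recourse. Carøe and Tind proved that the generalized L-shaped method is finite for bounded pure integer recourse. We give a version that needs no boundedness, admits continuous recourse variables, and solves a number of master problems bounded in terms of the recourse matrix alone. For $p$ integer recourse variables and an integer recourse matrix of fixed size with entries at most $\Delta$ in absolute value, the bound is $O(\log^{p-1}\Delta)$, whatever the first stage and the number of scenarios. Conversely, price functions derived from split disjunctions, which include those from Gomory cuts and branch-and-bound, need $\Omega(\log^{p-1}\Delta)$ disjunctions on some instances. The order in $\Delta$ is thus optimal among such methods that introduce a bounded number of disjunctions per iteration.

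*Keywords:* Stochastic programming; Mixed-integer programming; Benders decomposition; Price functions; Geometry of numbers

## 1. Introduction

In a two-stage stochastic program one decision is taken before the random data are known and a corrective one afterwards. When the corrective decision solves a linear program, the L-shaped method [1] builds up its expected cost from dual solutions. Integrality in the second stage destroys the convexity and continuity of this cost. It is then unclear which dual information should be passed to the master problem, and how much of it is needed.

Laporte and Louveaux [2] treated binary first stage decisions. Carøe and Tind [3] allowed a general first stage by using the price functions of integer programming duality [4]. Their Theorems 4.1 and 5.1 establish finite convergence for Gomory cuts and for branch-and-bound, provided the recourse is pure integer and uniformly bounded. Branch-and-bound price functions were extended to mixed-integer recourse in [5,6]. Other methods are finite for pure integer programs [7], recover the convex envelope of the expected cost [8], or use residue classes of bounded integer states [9]. Finite descriptions of the value function on its whole domain are also known [10,11]. To our knowledge, none of these works gives an iteration bound that is independent of the first stage and polynomial in the encoding length of the recourse matrix, even when that matrix has fixed size. The fixed-parameter algorithms of [12,13] answer a different question. They bound the total running time for pure integer programs, but treat the first stage dimension and the magnitude of the recourse coefficients as parameters.

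Here we obtain such a bound. Let the second stage have $m_2$ constraints and $n$ variables, $p$ of them integer, and let the recourse matrix have integer entries bounded by $\Delta$. We assume only rational data, finitely many scenarios and dual feasibility. Our method always terminates, and for fixed $n$ it solves $O(m_2^{\,n}\log^{p-1}\Delta)$ master problems of polynomial size (Theorem 4.3). Its price functions come from branching trees whose bounds move with the right-hand side, and it recombines the branching rules found so far. Without recombination the number of iterations is still polynomial for fixed $n$. We also show that $\Omega(\log^{p-1}\Delta)$ split disjunctions can be necessary, however they are chosen (Theorem 5.4). The bounds count master problems and do not measure the work of solving them.

The closest technical work is parametric integer programming in fixed dimension, which rests on Lenstra's algorithm [14]. Kannan [15] and Eisenbrand and Shmonin [16] describe integer feasibility for all right-hand sides by polynomially many candidate solutions with unnested round-ups. For $m$ rows, $n$ integer variables and column encoding length $\phi$, a set of $O(m^{2n}\phi^{n-1})$ directions for the *first* branching is found in [16]. The recursion then multiplies the exponent by a factor that is superexponential in $n$. The new point in our upper bound is that one family of order $\log^{p-1}\Delta$ serves at all levels of the tree, for every objective, and in the presence of continuous variables. We borrow the dyadic classification of slacks from [17], rounding in a reduced basis from [18], and the use of totally real number fields for lower bounds from [19]. Coverings of a single lattice-free set by split sets are studied in [20].

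Section 2 states the problem and the results we quote. Section 3 presents the decomposition method, and Section 4 constructs the branching rules and proves the iteration bound. Lower bounds follow in Section 5, and Section 6 closes with some remarks.

## 2. Two-stage stochastic programs with mixed-integer recourse

Let $Y=\mathbb Z^p\times\mathbb R^{n-p}$ with $1\le p\le n$. Let $X$ be the set of $x\in\mathbb R^{n_1}_+$ with $Ax\ge b$, where any subset of the components may be required to be integer. The problem is

$$\min_{x\in X}\ cx+E_\xi\min\{qy \mid T(\xi)x+Wy\ge h(\xi),\ y\ge0,\ y\in Y\},\tag{2.1}$$

where $W$ has $m_2\geq 1$ rows. We make two assumptions.

**(A1)** The random variable takes finitely many values $\xi^1,\dots,\xi^r$ with probabilities $\mu^j>0$. All data are rational and $W$ is integer.

**(A2)** Some $u\in\mathbb R_+^{m_2}$ satisfies $uW\le q$.

We assume neither boundedness nor feasibility in either stage. In particular, the boundedness assumption (A3) of [3] is dropped.

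Put $m=m_2+n$. Let $\bar W$ be $W$ with the $n\times n$ identity matrix appended below it, and call its rows $w_1,\dots,w_m$. For $d\in\mathbb R^{m_2}$ write $\bar d=(d,0)\in\mathbb R^m$ and

$$P(d)=\{y\in\mathbb R^n\mid \bar Wy\ge\bar d\},\qquad P_I(d)=\operatorname{conv}(P(d)\cap Y).$$

The value function $\Phi(d)=\inf\{qy\mid y\in P(d)\cap Y\}$ may equal $+\infty$, but by (A2) it never equals $-\infty$. With $d^j(x)=h(\xi^j)-T(\xi^j)x$, problem (2.1) reads

$$\min\Big\{cx+\sum_{j=1}^r\mu^j\Phi(d^j(x))\ \Big|\ x\in X\Big\}.\tag{2.2}$$

Let $\Delta\ge2$ bound the absolute values of the entries of $W$, and let $\delta\ge1$ be the largest absolute value of a subdeterminant of $\bar W$. Then $\delta\le(\nu\Delta)^\nu$ with $\nu=\min\{m_2,n\}$. Logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm.

We shall use three classical results.

**Theorem 2.1** (Meyer [21]). *A rational mixed-integer linear program is infeasible, is unbounded, or has a rational optimal solution. If it is feasible and its LP-relaxation is unbounded, then it is unbounded.*

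**Theorem 2.2** (Lenstra, Lenstra and Lovász [22]). *Let $\gamma=2^{p(p-1)/4}$. Given a nonsingular rational $p\times p$ matrix $G$, one can find in polynomial time a unimodular matrix $U$ whose rows $U_l$ satisfy $\prod_l\|U_lG\|\le\gamma|\det G|$.*

Let $V_l$ be the $l$th column of $U^{-1}$. Then $G^{-1}V_l$ is the $l$th column of $(UG)^{-1}$. Its length is the volume spanned by the other rows of $UG$, divided by $|\det G|$. Hadamard's inequality therefore gives

$$\|U_lG\|\,\|G^{-1}V_l\|\le\gamma,\qquad l=1,\dots,p.\tag{2.3}$$

This inequality is unaffected when $G$ is multiplied by a positive scalar.

**Theorem 2.3** (Minkowski, see [23]). *Let $S\subseteq\mathbb R^n$ be nonempty, bounded and convex, and let $y^\circ\in S$ be its centroid, taken in its affine hull. For every $y\in S$ the point $y^\circ-(y-y^\circ)/n$ lies in the closure of $S$.*

Two classes of price functions are used in [3]. Branch-and-bound yields minima of finitely many affine functions. Gomory cuts yield *Chvátal functions*, which are built from nonnegative linear forms by nonnegative combinations and round-ups. A Chvátal function $F$ is dual feasible if $F(We_i)\le q_i$ for every unit vector $e_i$. The next two examples show that neither class suits our purpose.

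**Example 2.4.** Branch-and-bound price functions need not converge finitely without boundedness. Take $X=\mathbb R_+$, $c=-1$, $n=p=1$, $W=q=1$, $T=-1$, and let $h$ be $0$ or $\frac12$ with equal probability. The objective is

$$-x+\tfrac12\big(\lceil x\rceil+\lceil x+\tfrac12\rceil\big)=-x+\tfrac12(\lceil 2x\rceil+1),$$

with minimum $\frac12$. A maximum of finitely many branch-and-bound price functions is affine for large $d$. It is at most $\Phi(d)=d$ at large integers, hence at most $d$ for all large $d$. Every master problem therefore has value at most $\frac14$.

**Example 2.5.** Chvátal functions may have to be exponentially long. For an integer $t\geq1$, minimize $-y_1$ over $y\in\mathbb Z^2_+$ subject to $-y_1+2ty_2\ge0$ and $-y_1-2ty_2\ge-2t$. The optimal value is $0$, but for $\rho<t$ the $\rho$th Chvátal closure contains $(t-\rho,\frac12)$ [24, Section 23.3]. A dual feasible Chvátal function with round-ups nested $\rho$ deep gives a bound that is valid on this closure. A tight one thus needs at least $t=\Delta/2$ nested round-ups.

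## 3. L-shaped decomposition with moving branching bounds

We combine the two classes by branching around rounded linear functions of $d$. The following constants depend only on $n$ and $p$:

$$\omega=\lceil2p^3\gamma\rceil,\qquad H=n(n+1)\omega+1,\qquad M=(2H+3)^{p+1}.$$

**Definition 3.1.** A *rule* is a pair $\sigma=(\pi_\sigma,\lambda_\sigma)$ with $\pi_\sigma\in\mathbb Z^p\times\{0\}^{n-p}$ and $\lambda_\sigma\in\mathbb Q^{m_2}$. For a finite set $\mathcal P$ of rules, $k\in\mathbb Z^{\mathcal P}$ is *admissible* for $d$ if $|k_\sigma-\lambda_\sigma d|\le1$ for all $\sigma\in\mathcal P$.

One admissible vector is $k(d)=(\lceil\lambda_\sigma d\rceil)_\sigma$.

A *tree over* $\mathcal P$ is a rooted tree of depth at most $p+1$ in which each inner node carries a rule $\sigma\in\mathcal P$ and has $2H+3$ children. The children receive the respective constraints

$$\pi_\sigma y\le k_\sigma-H-1,\qquad \pi_\sigma y=k_\sigma+t\quad(t=-H,\dots,H),\qquad \pi_\sigma y\ge k_\sigma+H+1.\tag{3.1}$$

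The constraints on the path to a leaf $\ell$ form a system $\Pi_\ell y\ge\kappa_\ell(k)$ of at most $2p+2$ inequalities, with $\kappa_\ell$ affine in $k$. Minimizing $qy$ over $P(d)$ subject to this system is a linear program with dual

$$\max\{u\bar d+v\kappa_\ell(k)\mid u\bar W+v\Pi_\ell=q,\ u,v\ge0\}.\tag{3.2}$$

The feasible set of (3.2) is pointed, is nonempty by (A2), and depends on neither $d$ nor $k$.

**Definition 3.2.** A *price function over* $\mathcal P$ consists of a tree over $\mathcal P$ together with one vertex or extreme ray $(u,v)$ of (3.2) for each leaf $\ell$. For a vertex put $f_\ell(d,k)=u\bar d+v\kappa_\ell(k)$. For a ray put $f_\ell(d,k)=+\infty$ if this expression is positive, and $f_\ell(d,k)=-\infty$ otherwise. The value of the price function is

$$F(d,k)=\min_\ell f_\ell(d,k).$$

We write $\mathbb F(\mathcal P)$ for the set of price functions over $\mathcal P$, with rays taken up to scaling.

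The cut $\theta\ge F(d,k)$ is a disjunction of at most $M$ linear inequalities in $(\theta,d,k)$. A vertex contributes $\theta\ge u\bar d+v\kappa_\ell(k)$ and a ray contributes $0\ge u\bar d+v\kappa_\ell(k)$. Optimality and feasibility cuts thus have a common form.

A tree uses at most $M$ rules, and the full tree of depth $p+1$ has at most $2M$ nodes. A vertex or extreme ray of (3.2) is determined by its support, which has at most $n+1$ elements. In a price function, each node of the full tree is absent or carries a rule, a vertex or a ray. Hence

$$|\mathbb F(\mathcal P)|\le\big(|\mathcal P|+3(m+2p+3)^{n+1}\big)^{2M}.\tag{3.3}$$

As in [6], we do not ask price functions to be monotone. Only the following property is needed.

**Proposition 3.3.** *For $F\in\mathbb F(\mathcal P)$, $d\in\mathbb R^{m_2}$ and $k\in\mathbb Z^{\mathcal P}$ we have $F(d,k)\le\Phi(d)$.*

**Proof.** Let $y\in P(d)\cap Y$. All numbers $\pi_\sigma y$ are integers, so $y$ satisfies the constraints of some leaf $\ell$. For that leaf, $u\bar d+v\kappa_\ell(k)\le(u\bar W+v\Pi_\ell)y$. The right side is $qy$ for a vertex and $0$ for a ray. In both cases $f_\ell(d,k)\le qy$. □

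**Definition 3.4.** A finite set $\mathcal R$ of rules is *complete* if, for every $d\in\mathbb R^{m_2}$ and every $k\in\mathbb Z^{\mathcal R}$ admissible for $d$, some $F\in\mathbb F(\mathcal R)$ satisfies $F(d,k)=\Phi(d)$.

Given a complete set $\mathcal R$, the method keeps a pool $\mathcal P\subseteq\mathcal R$ of rules and a set $\mathcal F\subseteq\mathbb F(\mathcal P)$ of price functions. Both are shared by all scenarios. The *master problem* is

$$\begin{array}{lll}\min& cx+\sum_{j=1}^r\mu^j\theta^j\\[2pt] \text{s.t.}&\theta^j\ge F(d^j(x),k^j),&F\in\mathcal F,\ j=1,\dots,r,\\ &k^j\in\mathbb Z^{\mathcal P}\text{ admissible for }d^j(x),&j=1,\dots,r,\\ &x\in X.\end{array}\tag{3.4}$$

Its feasible set is a finite union of feasible sets of rational mixed-integer programs. By Theorem 2.1 it is infeasible, is unbounded, or has a rational optimal solution.

**Algorithm 1**

*Step 0:* Set $\mathcal P:=\emptyset$ and $\mathcal F:=\mathbb F(\emptyset)$. These are the cuts of the LP-relaxation.

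*Step 1:* Solve (3.4). If it is infeasible, stop: (2.2) is infeasible. Otherwise take a rational optimal solution, or any rational feasible solution if (3.4) is unbounded.

*Step 2:* Compute $\Phi(d^j(x))$ for all $j$. If (3.4) is unbounded and all these values are finite, stop: (2.2) is unbounded. Otherwise, if $\theta^j\ge\Phi(d^j(x))$ for all $j$, stop: $x$ is optimal. Otherwise choose $j$ with $\theta^j<\Phi(d^j(x))$ and put $d:=d^j(x)$.

*Step 3:* Extend $k^j$ to $k\in\mathbb Z^{\mathcal R}$ by $k_\sigma=\lceil\lambda_\sigma d\rceil$ for $\sigma\notin\mathcal P$. Find $F\in\mathbb F(\mathcal R)$ with $F(d,k)=\Phi(d)$ and add its rules to $\mathcal P$. In the *plain version* add $F$ to $\mathcal F$. In the version *with recombination* set $\mathcal F:=\mathbb F(\mathcal P)$. Go to Step 1.

An iteration is one execution of Step 1.

**Theorem 3.5.** *Assume* (A1) *and* (A2)*, and let $\mathcal R$ be complete. Algorithm 1 stops with a correct answer after at most $|\mathbb F(\mathcal R)|+1$ iterations in the plain version, and after at most $|\mathcal R|+1$ iterations with recombination.*

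**Proof.** If $x$ is feasible in (2.2), then by Proposition 3.3 the choice $\theta^j=\Phi(d^j(x))$, $k^j=k(d^j(x))$ is feasible in (3.4). So (3.4) is a relaxation of (2.2), which justifies the answers "infeasible" and "optimal".

The cuts from $\mathbb F(\emptyset)$ say that $P(d^j(x))$ contains a point of cost at most $\theta^j$. If (3.4) is unbounded, then so is the LP-relaxation of the deterministic equivalent of (2.1). If all $\Phi(d^j(x))$ are also finite, the deterministic equivalent is feasible, and it is unbounded by Theorem 2.1.

Suppose the function $F$ of Step 3 already belonged to $\mathcal F$. Its rules would then lie in $\mathcal P$, and $\theta^j\ge F(d,k^j)=\Phi(d)$, contrary to the choice of $j$. So every execution of Step 3 enlarges $\mathcal F$. With recombination we have $\mathcal F=\mathbb F(\mathcal P)$, so $F$ uses a rule outside $\mathcal P$ and the pool grows. □

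**Remark 3.6.** If $T$ is deterministic, the scenarios can share their integer variables. Let $k^j_\sigma$ be a nearest integer to $\lambda_\sigma h(\xi^j)$ plus a common integer variable $k_\sigma$ with $|k_\sigma+\lambda_\sigma Tx|\le\frac12$. Such vectors exist for every $x$ and are admissible, so the proof is unchanged. The master problem then has one general integer variable per rule besides $x$. The disjunctions are still needed for each scenario.

## 4. Lattice branching techniques

We now construct a small complete set $\mathcal R$ from $W$ alone. Put $E=\lfloor\log(4\omega\delta^2)\rfloor$ and consider all triples $(B,I,a)$ of the following kind.

- $B$ is a set of $n$ row indices such that $\bar W_B$ is nonsingular. Let $C$ consist of the first $p$ rows of $\bar W_B^{-1}$, with columns $C_j$, $j\in B$.
- $I\subseteq B$ has $p$ elements and the column submatrix $C_I$ is nonsingular.
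- $a\in\{0,\dots,E\}^I$ has at least one zero component.

For each triple apply Theorem 2.2 to $C_I\operatorname{diag}(2^{a_i})$ and obtain $U$. Put into $\mathcal R$ the $p$ rules $(\pi^l,\lambda^l)$ defined by

$$\pi^l=(U_l,0),\qquad \lambda^ld=U_lC\,\bar d_B\quad\text{for all }d.\tag{4.1}$$

Thus $\lambda^ld$ is the value of $\pi^l$ at the basic solution $\bar W_B^{-1}\bar d_B$. There are at most $p(E+1)^{p-1}$ choices of $a$, so

$$|\mathcal R|\le N:=\binom{m_2+n}{n}\binom np\,p^2\,\log^{p-1}(8\omega\delta^2).\tag{4.2}$$

For given $d$ let $s_i(y)=w_iy-\bar d_i$ denote the slack of row $i$. The key fact is that every point of $P(d)$ outside the mixed-integer hull is fractional for a rule that is short relative to its slacks.

**Lemma 4.1.** *Let $d\in\mathbb R^{m_2}$ and $y\in P(d)\setminus P_I(d)$. There are a rule $(\pi,\lambda)\in\mathcal R$ and a vector $g\in\mathbb Q^m$ with at most $n$ nonzero components such that*

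$$\pi=g\bar W,\qquad\lambda d=g\bar d,\qquad\pi y\notin\mathbb Z,\qquad |g_i|\,s_i(y)\le\omega\quad(i=1,\dots,m).$$

**Proof.** Write $s_i=s_i(y)$, and let $\hat s_i$ be the point of the interval $[1/(2\delta),\omega\delta]$ nearest to $s_i$.

*Choice of the triple.* Choose $B$ to maximize $|\det\bar W_B|/\prod_{j\in B}\hat s_j$. By Cramer's rule and maximality, every row can be written as

$$w_i=\sum_{j\in B}\alpha_{ij}w_j\quad\text{with}\quad|\alpha_{ij}|\hat s_j\le\hat s_i.\tag{4.3}$$

The matrix $C$ has rank $p$. Choose $I$ to maximize $|\det C_I|\prod_{i\in I}\hat s_i$. In the same way, for $j\in B$,

$$C_j=\sum_{i\in I}\beta_{ji}C_i\quad\text{with}\quad|\beta_{ji}|\hat s_j\le\hat s_i.\tag{4.4}$$

For $i\in I$ let $t_i$ be the integral power of 2 with $\hat s_i\le t_i<2\hat s_i$. The ratio of any two of these numbers is less than $4\omega\delta^2$. Hence $G=C_I\operatorname{diag}(t_i)$ is a positive multiple of the matrix of some triple $(B,I,a)$. The unimodular matrix $U$ of that triple satisfies (2.3) for this $G$. Call an index $l$ *short* if $\|U_lG\|<\omega/p$, and *long* otherwise.

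*Short indices.* For short $l$ and $j\in B$, (4.4) gives

$$|U_lC_j|\hat s_j\le\sum_{i\in I}|U_lC_i|t_i\le p\|U_lG\|<\omega.$$

If $s_j>\omega\delta$, it follows that $|U_lC_j|<1/\delta$. Since $U_lC_j$ is an integer multiple of $1/\det\bar W_B$, it is then zero. If $s_j\le\omega\delta$, then $s_j\le\hat s_j$. In both cases $|U_lC_j|s_j\le\omega$. Let $g$ equal $U_lC$ on $B$ and zero elsewhere. The rule $(\pi^l,\lambda^l)$ and this $g$ have all the required properties, provided $\pi^ly\notin\mathbb Z$.

*Long indices.* For long $l$, (2.3) gives $\|G^{-1}V_l\|\le\gamma p/\omega\le1/(2p^2)$. Define $\zeta\in\mathbb R^B$ by $\zeta_I=C_I^{-1}V_l$ and $\zeta_j=0$ for $j\notin I$, and put $z^l=\bar W_B^{-1}\zeta$. The first $p$ components of $z^l$ are $C\zeta=V_l$. Since $G^{-1}V_l=(\zeta_j/t_j)_{j\in I}$, we have $|\zeta_j|\le\hat s_j/p^2$ for $j\in I$. By (4.3),

$$|w_iz^l|\le\sum_{j\in I}|\alpha_{ij}||\zeta_j|\le\hat s_i/p,\qquad i=1,\dots,m.$$

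Because $C_I$ is nonsingular, $z^l$ is the only vector $z$ whose first $p$ components are $V_l$ and which satisfies $w_jz=0$ for $j\in B\setminus I$. Hence the submatrix of $\bar W$ formed by these rows and the last $n-p$ columns has a determinant $\tau$ with $1\le|\tau|\le\delta$. (Put $\tau=1$ if $p=n$.) By Cramer's rule $\tau z^l$ is integer.

If $s_i<1/(2\delta)$, then $|w_iz^l|\le1/(2\delta)<1/|\tau|$, which forces $w_iz^l=0$. Otherwise $\hat s_i\le s_i$. Therefore

$$|w_iz^l|\le s_i/p,\qquad i=1,\dots,m.\tag{4.5}$$

*Rounding.* Suppose $\pi^ly\in\mathbb Z$ for all short $l$. Let $J$ be the set of long indices and $\varphi_l$ the fractional part of $\pi^ly$. For $e\in\{0,1\}^J$ put

$$y(e)=y+\sum_{l\in J}(e_l-\varphi_l)z^l.$$

By (4.5), $y(e)\in P(d)$. The number $\pi^{l'}z^l=U_{l'}V_l$ equals 1 for $l'=l$ and 0 otherwise, so all $\pi^{l'}y(e)$ are integers. Since $U$ is unimodular, $y(e)\in Y$. Now choose the $e_l$ independently, with $e_l=1$ having probability $\varphi_l$. The mean of $y(e)$ is $y$, so $y\in P_I(d)$, a contradiction. Hence $\pi^ly\notin\mathbb Z$ for some short $l$. □

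The lemma concerns single points. It therefore applies to any convex subset of $P(d)\setminus P_I(d)$, whichever branching constraints produced that subset. This is why no new rules are needed further down the tree.

**Proposition 4.2.** *Let $S$ be a nonempty convex subset of $P(d)\setminus P_I(d)$. Some rule $(\pi,\lambda)\in\mathcal R$ satisfies $|\pi y-\lambda d|\le H-1$ for all $y\in S$, and $\pi y\notin\mathbb Z$ for some $y\in S$.*

**Proof.** First let $S$ be bounded, and apply Lemma 4.1 to its centroid $y^\circ$. Then $\pi y^\circ\notin\mathbb Z$. The slacks are affine and nonnegative on the closure of $S$, so Theorem 2.3 yields $s_i(y)\le(n+1)s_i(y^\circ)$ for $y\in S$. Consequently

$$|\pi y-\lambda d|=\Big|\sum_ig_is_i(y)\Big|\le n(n+1)\omega=H-1.$$

If $S$ is unbounded, apply this to $S\cap\{y\mid\|y\|\le\rho\}$ for all large integers $\rho$. Since $\mathcal R$ is finite, one rule serves for infinitely many $\rho$, and that rule serves for $S$. □

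We can now prove the main result.

**Theorem 4.3.** *Assume* (A1) *and* (A2)*. The set $\mathcal R$ is complete, and Algorithm 1 finds an optimal solution of* (2.1) *or correctly reports infeasibility or unboundedness. Moreover:*

(i) *With recombination it needs at most $N+1$ iterations, with $N$ given by* (4.2)*. For fixed $n$ this is $O(m_2^{\,n}\log^{p-1}\Delta)$.*

(ii) *For fixed $n$, the number of iterations of the plain version is bounded by a polynomial in $m_2$ and $\log\Delta$.*

(iii) *For fixed $n$, the master problems of both versions have polynomial size, and Steps 0, 2 and 3 take time polynomial in the size of the data and of $x$.*

*The bounds in* (i) *and* (ii) *are independent of $X$, $n_1$, $c$, $q$, $T$, $h$ and $r$.*

**Proof.** Let $k\in\mathbb Z^{\mathcal R}$ be admissible for $d$. We grow a tree from its root. With a node we associate the set $S$ of all $y\in P(d)$ that satisfy the constraints on its path and $qy<\Phi(d)$. This set is convex, and it is disjoint from $P_I(d)$ by the definition of $\Phi$. If $S$ is empty, the node is a leaf. Otherwise we branch on a rule $\sigma$ supplied by Proposition 4.2.

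On $S$ we have $|\pi_\sigma y-k_\sigma|\le H$, so the first and last child in (3.1) have empty sets. Every other child intersects $S$ with a hyperplane on which $\pi_\sigma y$ is an integer. Such a hyperplane does not contain $S$, since $\pi_\sigma$ takes a fractional value on $S$. So, for a child with a nonempty set, the projection of that set onto the first $p$ coordinates has smaller dimension than the projection of $S$. Inner nodes thus have depth at most $p$, and we obtain a tree over $\mathcal R$.

At each leaf the linear program is infeasible or has value at least $\Phi(d)$. In the first case Farkas' lemma gives an extreme ray of (3.2) with positive objective value. In the second case we take an optimal vertex of (3.2). The resulting price function satisfies $F(d,k)\ge\Phi(d)$, and equality holds by Proposition 3.3. Hence $\mathcal R$ is complete. Correctness, (i) and (ii) now follow from Theorem 3.5, (3.3), (4.2) and $\delta\le(n\Delta)^n$.

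For (iii) fix $n$. The set $\mathcal R$ is computable in polynomial time by Theorem 2.2. By (3.3) each $\mathbb F(\mathcal P)$ has polynomially many members, and these can be listed by solving linear systems. The value $\Phi(d)$ is computable in polynomial time by [14].

It remains to find the tree, which has at most $2M$ nodes. At a node, linear programming decides whether $S$ is empty. If it is not, its closure is obtained by weakening the strict inequality. A rule has the properties in Proposition 4.2 exactly when the range of $\pi$ on this closure lies in $[\lambda d-H+1,\lambda d+H-1]$ and is not a single integer. This is tested by two linear programs per rule. □

**Corollary 4.4.** *Under* (A1) *and* (A2)*, for every $d\in\mathbb R^{m_2}$,*

$$\Phi(d)=\max_{F\in\mathbb F(\mathcal R)}F\big(d,(\lceil\lambda_\sigma d\rceil)_{\sigma\in\mathcal R}\big).$$

*This formula contains at most $N$ distinct round-ups, none of them nested, and it has polynomial size for fixed $n$.*

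**Proof.** Combine completeness with Proposition 3.3, (3.3) and (4.2). □

**Remark 4.5.** The bound $N$ is also polynomial when $m_2$ and $p$ are fixed and the number of continuous recourse variables grows. Furthermore, $\mathcal R$ does not depend on $q$. Part (i) therefore remains true for scenario dependent costs $q^j$ satisfying (A2), if each scenario forms its own price functions from the common pool.

## 5. Lower bounds

To compare different methods we count the disjunctions on which their price functions rest. The position of a disjunction may depend on $d$ in an arbitrary way. In this section the recourse is pure integer, so $n=p$.

**Definition 5.1.** A *moving split* is a pair $(\pi,\kappa)$, where $\pi\in\mathbb Z^p$ and $\kappa:\mathbb R^{m_2}\to\mathbb Z$ is any function. A point $y$ *violates* it at $d$ if $\kappa(d)-1<\pi y<\kappa(d)$. A function $F:\mathbb R^{m_2}\to\mathbb R\cup\{\pm\infty\}$ is *supported* by a finite set $\mathcal S$ of moving splits if $F(d)\le qy$ whenever $y\in P(d)$ violates no member of $\mathcal S$ at $d$.

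A feasibility cut is identified with the function that is $+\infty$ where the cut is violated and $-\infty$ elsewhere.

**Proposition 5.2.** (i) *A price function from an LP-based branch-and-bound tree is supported by the splits on which the tree branches.*

(ii) *A dual feasible Chvátal function is supported by one moving split for each of its distinct round-ups.*

(iii) *The functions $d\mapsto F(d,k(d))$, $F\in\mathbb F(\mathcal P)$, are supported by a common set of at most $(2H+2)|\mathcal P|$ moving splits.*

**Proof.** In (i), a point violating no split belongs to a leaf, and weak duality at that leaf gives the claim. The same argument proves (iii), with the splits $(\pi_\sigma,\lceil\lambda_\sigma d\rceil+t)$, $t=-H,\dots,H+1$.

For (ii), assign to each subexpression $G=\lceil G'\rceil$ the split with $\pi_i=G(We_i)$ and $\kappa=G$. Let $y\in P(d)$ violate none of these. We show by induction that $\sum_iG(We_i)y_i\ge G(d)$ for every subexpression $G$. This holds for nonnegative linear forms and is preserved by nonnegative combinations. For $G=\lceil G'\rceil$, the induction hypothesis and $y\ge0$ give $\pi y\ge G'(d)>\kappa(d)-1$, whence $\pi y\ge\kappa(d)$. Dual feasibility now yields $qy\ge F(d)$. □

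Applied with $q=0$, these arguments also cover the corresponding feasibility cuts. The hard instances are built from parallelepipeds without integer points, chosen so that no direction is useful for many of them.

**Lemma 5.3.** *For $p\ge2$ there is a constant $\beta$ with the following property. For each integer $L\ge1$ there are an integer $2p\times p$ matrix $W^L$, a finite set $\mathcal A$ with $|\mathcal A|\ge(L/p)^{p-1}$, and rational vectors $d^a$, $a\in\mathcal A$, such that:*

(i) *The entries of $W^L$ and $d^a$ are at most $\beta8^L$ in absolute value. Each set $R_a=\{y\in\mathbb R^p\mid W^Ly\ge d^a\}$ lies in $[0,\beta2^L]^p$ and contains no integer point.*

(ii) *For any list $\pi^1,\dots,\pi^K\in\mathbb Z^p$, with repetitions allowed, there are at most $\beta K$ indices $a$ for which $R_a$ can be covered by strips $\kappa_l-1<\pi^ly<\kappa_l$, $l=1,\dots,K$. The integers $\kappa_l$ may depend on $a$.*

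**Proof.** All constants below depend only on $p$. Fix a totally real number field of degree $p$ and an integral basis of it. Let the rows of the nonsingular matrix $\Theta$ list the real conjugates of the basis elements. The norm of a nonzero algebraic integer is a nonzero integer, so

$$\prod_{i=1}^p|(\pi\Theta)_i|\ge1\qquad\text{for }\pi\in\mathbb Z^p\setminus\{0\}.\tag{5.1}$$

Let $\Lambda=\beta_04^L$ with an integer constant $\beta_0$. Obtain $W_0$ by rounding the entries of $\Lambda\Theta^{-1}$. For large $\beta_0$ this matrix is nonsingular, and $\Theta'=\Lambda W_0^{-1}$ satisfies $\Theta'=\Theta+O(1/\Lambda)$. Since $\pi(\Theta'-\Theta)=(\pi\Theta)\,\Theta^{-1}(\Theta'-\Theta)$, we may choose $\beta_0$ so that, for all $L$ and $\pi$,

$$\|\pi\Theta'-\pi\Theta\|_\infty\le\tfrac12\,4^{-L}\|\pi\Theta\|_\infty.\tag{5.2}$$

The matrices $\Theta'$ are bounded uniformly in $L$. Fix a rational constant $\eta>0$ with $\eta^p|\det\Theta'|<1$.

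Let $\mathcal A$ be the set of $a\in\mathbb Z^p$ with $\sum_ia_i=0$ and $\|a\|_\infty\le L$. Choosing $a_1,\dots,a_{p-1}$ in $[0,L/p]$ shows that $|\mathcal A|\ge(L/p)^{p-1}$. For $a\in\mathcal A$ consider the closed parallelepiped with edge vectors $z_i^a=\eta2^{a_i}\Theta'e_i$. Its volume is less than 1.

The mean number of integer points in a translate by a uniform vector of $[0,1)^p$ equals this volume, so some translate contains none. By compactness the same holds for nearby translates. We may thus take the base point $y^a$ rational, and after an integer shift the translate lies in $[0,O(2^L)]^p$. Call it $R_a$. It is described by

$$(W_0y^a)_i\le(W_0y)_i\le(W_0y^a)_i+\eta\Lambda2^{a_i},\qquad i=1,\dots,p.$$

This proves (i), with $W^L$ consisting of the rows of $W_0$ and $-W_0$.

For (ii) let $\pi\ne0$ and put $\psi_a(\pi)=\max_i2^{a_i}|(\pi\Theta)_i|$. Since $\psi_a(\pi)\ge2^{-L}\|\pi\Theta\|_\infty$, (5.2) gives $\max_i|\pi z_i^a|\ge\eta\psi_a(\pi)/2$. Integrating along an edge that attains this maximum, we see that a strip $\kappa-1<\pi y<\kappa$ covers at most the fraction $2/(\eta\psi_a(\pi))$ of the volume of $R_a$.

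By (5.1) the $p$ numbers $2^{a_i}|(\pi\Theta)_i|$ have product at least 1, so $\psi_a(\pi)\ge1$. If $\psi_a(\pi)<2^t$ for an integer $t\ge1$, each of them lies in $(2^{-(p-1)t},2^t)$. This leaves at most $pt$ values for each $a_i$. As $a$ is determined by $p-1$ components, it leaves at most $(pt)^{p-1}$ vectors $a$. Therefore

$$\sum_{a\in\mathcal A}\frac1{\psi_a(\pi)}\le\sum_{t\ge1}(pt)^{p-1}2^{1-t}=:\beta_1.$$

Strips with $\pi^l=0$ are empty. If $R_a$ can be covered, then $\sum_{l:\pi^l\ne0}2/(\eta\psi_a(\pi^l))\ge1$. Summing over all such $a$ shows that there are at most $2\beta_1K/\eta$ of them. □

For an instance with one scenario, call a finite set $\mathcal F$ of functions *sufficient* if

$$\inf\{cx+\theta\mid x\in X,\ \theta\ge F(h-Tx)\text{ for all }F\in\mathcal F\}$$

is at least the optimal value. An L-shaped method proves optimality only when its cuts are sufficient.

**Theorem 5.4.** *Fix $p\ge2$. There is $\varepsilon>0$ such that for all large $\Delta$ the following instances exist. Both satisfy* (A1) *and* (A2) *and have one scenario, optimal value 1, pure integer recourse with $n=p$, and entries of $W$ bounded by $\Delta$. Their first stage is binary, and its dimension grows with $\Delta$.*

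(i) *An instance with $m_2=2p$ on which any set of moving splits supporting all members of a sufficient set has at least $\varepsilon\log^{p-1}\Delta$ elements.*

(ii) *An instance with $m_2=2^p+p-2$ on which any sufficient set of functions, each supported by at most $K\geq1$ moving splits, has at least $(\varepsilon K^{-1}\log\Delta)^{2^{p-2}}$ members.*

**Proof.** Suppose we are given a matrix $W$ and a finite list of right-hand sides $d$ with $P(d)\cap\mathbb Z^p=\emptyset$. Take $q=0$ and $h=0$. Let $X$ consist of unit vectors, and choose $c$ and $T$ so that the first stage selects either a member of the list at cost 0, or $d=0$ at cost 1. The optimal value is 1. For each listed $d$, a sufficient set contains a function with $F(d)\ge1$. As $q=0$, every point of $P(d)$ then violates at $d$ one of the splits supporting $F$.

(i) Use $W^L$ and the list $d^a$, $a\in\mathcal A$, with the largest $L$ such that $\beta8^L\le\Delta$. Here $P(d^a)=R_a$. If $\mathcal S$ supports all the functions, its strips cover every $R_a$. Lemma 5.3 gives $\beta|\mathcal S|\ge(L/p)^{p-1}$, and $L=\Theta(\log\Delta)$.

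(ii) Use Lemma 5.3 in dimension 2, and write $y=(y',y'')\in\mathbb R^2\times\mathbb R^{p-2}$. For $e\in\{0,1\}^{p-2}$ put

$$\rho_e(y'')=\sum_{i:e_i=0}y''_i+\sum_{i:e_i=1}(1-y''_i).$$

For each map $e\mapsto a(e)\in\mathcal A$ consider the system

$$W^Ly'+\Gamma\rho_e(y'')\mathbf 1\ge d^{a(e)}\quad\text{for all }e,\qquad y''\le\mathbf 1,\qquad y\ge0.$$

The integer $\Gamma=2^{O(L)}$ is chosen so that $W^Ly'+\Gamma\mathbf 1\ge d^a$ for all $a$ and all $y'\in[0,\beta2^L]^2$. These systems share one matrix with $2^p+p-2$ rows. Its entries are bounded by $\Delta$ for a suitable $L=\Theta(\log\Delta)$. The section of the feasible set at $y''=e$ is $R_{a(e)}\times\{e\}$, so there is no integer solution. Our list consists of these $|\mathcal A|^{2^{p-2}}$ right-hand sides.

Let $F$ be supported by at most $K$ splits, and let $F\ge1$ at the right-hand side of a map $a(\cdot)$. On the section $y''=e$, the splits restrict to strips with integer bounds whose directions are the first two components of their vectors $\pi$. These strips cover $R_{a(e)}$. By Lemma 5.3 every $a(e)$ belongs to a set of at most $\beta K$ indices that depends only on the directions. Thus $F\ge1$ on at most $(\beta K)^{2^{p-2}}$ members of the list. Since $|\mathcal A|\ge L/2$, the claim follows. □

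**Corollary 5.5.** *Fix $n=p\ge2$ and $m_2=2p$. Any L-shaped method whose cuts are supported by moving splits, and which introduces a bounded number of splits initially and in each iteration, needs $\Omega(\log^{p-1}\Delta)$ iterations in the worst case. The worst case of Algorithm 1 with recombination is $\Theta(\log^{p-1}\Delta)$. For $m_2=2^p+p-2$, the plain version needs $\Omega((\log\Delta)^{2^{p-2}})$ iterations in the worst case.*

**Proof.** The first statement follows from Theorem 5.4(i). Fixing $k=k(h-Tx)$ in (3.4) cannot lower its value. So when Algorithm 1 stops, the functions $F(\cdot,k(\cdot))$, $F\in\mathcal F$, are sufficient. Each iteration adds at most $M$ rules, and hence at most $(2H+2)M$ splits by Proposition 5.2(iii). With Theorem 4.3(i) this proves the second statement.

The plain version starts with a bounded number of functions and adds one per iteration. Each is supported by at most $(2H+2)M$ splits, so Theorem 5.4(ii) gives the last statement. □

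## 6. Concluding remarks

Once the branching bounds move with the right-hand side, the L-shaped method is finite for mixed-integer recourse under (A1) and (A2) alone. For a recourse matrix of fixed size, the number of disjunctions it needs has the best possible order in $\Delta$. Carøe and Tind [3] proposed price functions with a single level of round-ups as a way to trade optimality for simplicity. Corollary 4.4 shows that a single level loses nothing if minima are allowed as well.

These results measure the amount of dual information. They do not give a polynomial time algorithm for (2.1). The constants are large, and the master problem is a disjunctive mixed-integer program that need not be easier than the deterministic equivalent. We have also not determined the best dependence on $m_2$. For the plain version, the exponent of $\log\Delta$ is at least $2^{p-2}$ when enough rows are allowed, and the upper bound from (3.3) is much larger.
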